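# A SHORT PROOF OF CONSTANT-FACTOR APPROXIMATION FOR THE ELEVATED MEAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Elevated Mean problem asks for a connected set $S$ in a graph with nonnegative vertex prizes that maximizes $p(S)/\sqrt{|S|}$. Yu gave a $\sqrt2$-approximation for this problem, and a $(3+\varepsilon)$-approximation under the constraint $|S|\le k$. His proofs pass through the Budget and Quota Prize-Collecting Steiner Tree problems and rest on Garg's 2-approximation for $k$-MST.

In the first part, we prove both theorems from scratch, using one induction on the number of vertices and the AM–GM inequality. A single algorithm serves both problems, and its ratio under the size constraint is $9/4+\varepsilon$.

In the second part, we give a short derivation of Yu's polynomial-time separability theorems for anomaly detection in the Gaussian and Poisson models.

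## 1. Introduction

An intrusion spreads between linked computers, an epidemic between neighboring districts, and an ecological disturbance between adjacent habitats. To detect any of them, one looks in a network for a connected group of vertices whose readings are unusually high. The scan statistics method [1] gives each group a score and raises an alarm if the best score is large. The Elevated Mean score of a group is the sum of its readings divided by the square root of its size.

A graph can have exponentially many connected sets, so the method needs an approximation algorithm. The main result of Yu [14, Theorems 3.11 and 3.12] supplies one, with ratio $3+\varepsilon$ for sets of size at most $k$ and ratio $\sqrt2$ for sets of any size.

In this paper, we give an elementary proof of that result. Charge a price $\lambda$ for each edge. We show how to grow a tree so that the prizes already collected always pay for the next edge, and so that the final profit is at least that of any walk. If the tree grows beyond $k$ vertices, the first property shows that its first $k$ vertices score well. Otherwise, the second property shows that the whole tree scores well.

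### 1.1. Related Work

Yu [14] reduces the two problems to the Budget and Quota versions of Prize-Collecting Steiner Tree (PCST). He solves these by the reductions of Johnson, Minkoff, and Phillips [12] and Garg's $k$-MST algorithm [6]. That algorithm builds on the primal-dual method of Goemans and Williamson [8], and its analysis is the subject of a later paper [2]. Paul et al. [13] give a primal-dual 2-approximation for unrooted Budget PCST, which can be substituted into Yu's reduction. Gholami et al. [7] recently improved Garg's ratio. All three algorithms [6, 7, 13] must locate a critical value of a parameter and handle the jump in the size of the tree at that value.

The closest work to our proof is that of Dezfuli, Friggstad, Post, and Swamy [4]. They compute a rooted arborescence that is as good as any collection of rooted walks, by subtracting from costs and prizes, contracting, and bypassing vertices. Our induction is an undirected, unrooted adaptation of theirs. The comparison of a tree with a walk goes back to Chaudhuri et al. [3], and Gutner [9] gave earlier local-ratio algorithms for PCST.

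The other ingredients also have precedents. Parts of primal-dual trees are selected to meet a size limit in [6, 10, 13]. Trees built one edge at a time are studied in [5]. A parametric search over PCST instances is used to maximize a ratio in [11].

What we add is the observation that the induction keeps every intermediate balance nonnegative, together with the direct passage from balances to the Elevated Mean score. None of the results above is assumed in Sections 2–5.

### 1.2. Structure of the Paper

Section 2 contains the definitions. Section 3 contains the whole proof of the main result, which is stated as Theorems 3.2 and 3.3. Section 4 recalls the testing problem, and Section 5 proves the separability bounds. Section 6 compares the proof with the earlier ones.

## 2. Problem

### 2.1. Elevated Mean Problem

Let $G=(V,E)$ be a simple undirected graph with $n\ge1$ vertices and prizes $p:V\to\mathbb R^{\ge0}$. A nonempty set $S\subseteq V$ is *connected* if $G[S]$ is connected. Write

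$$p(S)=\sum_{v\in S}p(v),\qquad f(S)=\frac{p(S)}{\sqrt{|S|}}.$$

Given an integer $k\in[1,n]$, the *$k$-Elevated Mean problem* is to maximize $f$ over connected sets of size at most $k$. We denote the maximum by $OPT$. The *Elevated Mean problem* is the case $k=n$. An *$\alpha$-approximation algorithm* runs in polynomial time and returns a feasible $S$ with $f(S)\ge OPT/\alpha$.

### 2.2. Prize-Collecting Walks and Plans

Suppose the edges also have costs $c:E\to\mathbb R^{\ge0}$.

**Definition 2.1.** The *profit* of a walk is the total prize of the distinct vertices it visits, minus the total cost of its steps. An edge is paid for each time it is used. A single vertex counts as a walk.

**Definition 2.2.** A *plan* is a sequence $v_1,e_2,v_2,\dots,e_m,v_m$ with $m\ge1$, in which the vertices are distinct and each edge $e_i$ joins $v_i$ to one of $v_1,\dots,v_{i-1}$. Its *balances* are the partial sums of

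$$p(v_1)-c(e_2)+p(v_2)-\dots-c(e_m)+p(v_m),$$

and its *profit* is the full sum. The plan is *solvent* if no balance is negative.

**Remark 2.3.** The first $j$ vertices of a plan form a connected set. Also, every connected set of size $s$ is the vertex set of a walk with $2(s-1)$ steps, namely a depth-first traversal of a spanning tree.

## 3. Algorithm

### 3.1. Finding a Solvent Plan

**Lemma 3.1.** *Given a graph with nonnegative prizes and costs, one can find in polynomial time a solvent plan whose profit is at least the profit of every walk.*

*Proof.* We use induction on $n$. If $n=1$, take the only vertex. Let $n\ge2$.

Let $t$ be the smallest of all the prizes and costs, and subtract $t$ from every one of them. In any plan, a balance after an edge is unchanged, and a balance after a vertex falls by exactly $t$. A walk with $r$ distinct vertices has at least $r-1$ steps, so its profit falls by at most $t$. Hence a plan that satisfies the lemma after the subtraction also satisfies it before. We may therefore assume that some cost or some prize is zero.

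In each of these two cases we build a graph $G'$ on $n-1$ vertices such that

- (a) every walk in $G$ gives a walk in $G'$ with at least the same profit;
- (b) every solvent plan in $G'$ gives a solvent plan in $G$ with at least the same profit.

The induction hypothesis for $G'$ then yields the required plan. If parallel edges arise in $G'$, we keep only a cheapest one.

*Case 1: an edge $uv$ has cost zero.* Contract it to a vertex $x$ with prize $p(u)+p(v)$. The image of a walk collects no less and pays no more, which gives (a).

For (b), replace $x$, if it occurs in the plan, by $u,uv,v$. Here we name the endpoints so that the edge preceding $x$, if there is one, arrives at $u$. All the old balances are retained. The two new ones, after $u$ and after $uv$, equal $p(u)$ plus the balance before $x$ (zero if $x$ is first). So they are nonnegative.

*Case 2: a vertex $z$ has prize zero.* Delete $z$, and join every two distinct neighbors $u,v$ of $z$ by a *bypass* edge of cost $c(uz)+c(zv)$.

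For (a), remove $z$ from the ends of the walk, and replace each passage $u,z,v$ by the step from $u$ to $v$, or by $u$ alone if $u=v$. The walk consisting only of $z$ has profit zero and can be replaced by any other vertex.

For (b), consider each bypass edge in the plan, leading from an earlier vertex $u$ to a new vertex $v$. Replace the first such edge by $uz,z,zv$, and each later one by just $zv$. No replacement costs more than the edge it replaces, so no old balance falls. The two new balances, after $uz$ and after $z$, are at least the balance after the edge $zv$ that follows them. So they are nonnegative.

The recursion has $n-1$ levels, each using $O(n^2)$ additions, subtractions, and comparisons. The largest prize or cost at most doubles at each level, so bit lengths stay polynomial on rational input. □

### 3.2. From Plans to Elevated Means

Fix a rational $\varepsilon\in(0,1]$ and let $q=\max_v p(v)$. We assume $q>0$, since otherwise any vertex is optimal. The algorithm in Figure 1 returns a feasible set, by Remark 2.3, and uses $O(\varepsilon^{-1}n^3\log(2k))$ arithmetic operations.

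> **input** $G$, $p$, $k$, $\varepsilon$
>
> **for** $\lambda=q(1+\varepsilon)^{-i}$, where $i=0,1,\dots,\lceil\log_{1+\varepsilon}(4k)\rceil$:
>
> 1. Give every edge cost $\lambda$ and compute the plan of Lemma 3.1.
> 2. Let $S_\lambda$ be its first $k$ vertices, or all its vertices if it has fewer.
>
> **return** the set $S_\lambda$ with the largest value of $p(S_\lambda)^2/|S_\lambda|$

FIGURE 1. Algorithm in Theorems 3.2 and 3.3

Let an optimal set have size $s\le k$ and prize $P$, so that $OPT=P/\sqrt s$. Since single vertices are feasible, $q\le P\le sq$. Consider a price $\lambda\le P/(2s-1)$, and let $m$ be the number of vertices in its plan.

If $m>k$, the balance after $e_{k+1}$ is $p(S_\lambda)-\lambda k$. By solvency,

$$f(S_\lambda)\ge\lambda\sqrt k.\tag{3.1}$$

If $m\le k$, compare the plan with a depth-first traversal of the optimal set:

$$p(S_\lambda)-\lambda(m-1)\ge P-2\lambda(s-1).$$

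Rearranging and applying the AM–GM inequality gives

$$f(S_\lambda)\ge\lambda\sqrt m+\frac{P-(2s-1)\lambda}{\sqrt m}\ge2\sqrt{\lambda\bigl(P-(2s-1)\lambda\bigr)}.\tag{3.2}$$

It remains to choose the price. For every $\lambda^*\in[q/(4k),\,q]$, the algorithm tries some $\lambda$ with

$$\frac{\lambda^*}{1+\varepsilon}\le\lambda\le\lambda^*.\tag{3.3}$$

Both values of $\lambda^*$ used below lie in this interval, because $q\le P\le sq$ and $s\le k$.

**Theorem 3.2.** *The algorithm is a $\frac94(1+\varepsilon)$-approximation for the $k$-Elevated Mean problem. In particular, $\varepsilon=\frac13$ gives a $3$-approximation.*

*Proof.* Take $\lambda^*=4P/(9s)$ in (3.3). Then $P-(2s-1)\lambda\ge P/9$, so (3.1) and (3.2) give

$$f(S_\lambda)\ge\min\left\{\lambda\sqrt s,\ \frac23\sqrt{\lambda P}\right\}\ge\frac{4}{9(1+\varepsilon)}\cdot\frac P{\sqrt s}.\qquad\square$$

**Theorem 3.3.** *With $k=n$, the algorithm is a $\sqrt{(1+\varepsilon)(2-1/n)}$-approximation for the Elevated Mean problem. In particular, $\varepsilon=\frac1{2n}$ gives a $\sqrt2$-approximation.*

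*Proof.* Take $\lambda^*=P/(4s-2)$ in (3.3). Then $P-(2s-1)\lambda\ge P/2$. Since $m\le n=k$, inequality (3.2) applies, and

$$f(S_\lambda)\ge\sqrt{2\lambda P}\ge\frac{P}{\sqrt{(1+\varepsilon)(2s-1)}}\ge\frac{OPT}{\sqrt{(1+\varepsilon)(2-1/n)}}.$$

Finally, $(1+\frac1{2n})(2-\frac1n)=2-\frac1{2n^2}<2$. □

These two theorems contain Theorems 3.11 and 3.12 of [14], respectively.

## 4. Anomaly Detection

### 4.1. Anomaly Detection as Hypothesis Testing

We use the setting of [14]. The vertices carry independent observations $x_v$, with law $\mathcal N(\mu\mathbf 1_S(v),1)$ in the *Gaussian model* and $Pois(1+\mu\mathbf 1_S(v))$ in the *Poisson model*. Under the null hypothesis $\mathcal H_0$, the set $S$ is empty. Under an alternative $\mathcal H_S$, it is connected and $s\le|S|\le k$. From here on, $s$ denotes this lower bound on the cluster size.

A decision rule sees $G$, $k$, and the observations, but not $s$ or $\mu$. Its *risk* is

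$$R=\mathbb P_{\mathcal H_0}(\text{reject }\mathcal H_0)+\max_S\mathbb P_{\mathcal H_S}(\text{accept }\mathcal H_0).$$

The rule *asymptotically separates* a sequence of instances if $R\to0$ as $n\to\infty$.

### 4.2. Decision Rule

Let $d$ be the larger of $3$ and the maximum degree of $G$. With natural logarithms, define

$$\theta=\begin{cases}3\sqrt{\log n+k\log d}&\text{(Gaussian model)},\\[4pt] \dfrac{4(\log n+\sqrt k\log d)}{\log\log d}&\text{(Poisson model)}.\end{cases}$$

In both models $\theta\ge1$. Also $\theta\to\infty$ as $n\to\infty$, since $d\le\max\{3,n\}$.

We run Yu's rule $T_{EM}$ with our algorithm. Set $p(v)=\max\{x_v,0\}$, and let $VAL$ be the score of the set returned with $\varepsilon=\frac13$. The rule rejects $\mathcal H_0$ when $VAL\ge\theta$. By Theorem 3.2,

$$OPT/3\le VAL\le OPT.\tag{4.1}$$

## 5. Analysis of Separability

As in [14], we use the planted cluster under the alternative and count connected sets under the null. We bound the tail probabilities directly, so no estimate of $\mathbb E[OPT]$ is needed. Write $x(S)=\sum_{v\in S}x_v$.

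### 5.1. Lower Bound for the Alternative Hypothesis

**Lemma 5.1.** *In either model, if $\mu\sqrt s\ge6\theta$, then $\mathbb P_{\mathcal H_S}(OPT<3\theta)\le1/\theta$ for every alternative $\mathcal H_S$.*

*Proof.* The variable $Y=x(S)/\sqrt{|S|}$ is at most $OPT$ and has mean $a\ge\mu\sqrt s\ge6\theta$. In the Gaussian model its variance is $1\le a$. In the Poisson model its variance is $1+\mu\le(1+\mu)\sqrt{|S|}=a$. Chebyshev's inequality gives $\mathbb P(Y<a/2)\le4/a\le1/\theta$. □

### 5.2. Upper Bound for the Null Hypothesis

**Lemma 5.2.** *In either model, $\mathbb P_{\mathcal H_0}(OPT\ge\theta)\le1/n$.*

*Proof.* By Remark 2.3, there are at most $nd^{2r-2}$ connected sets of size $r$.

*Gaussian model.* If $f(S)\ge\theta$, then $U=\{v\in S:x_v>0\}$ is nonempty and $x(U)/\sqrt{|U|}\ge\theta$. For a fixed nonempty $U$, this ratio is standard normal, so it reaches $\theta$ with probability at most $e^{-\theta^2/2}$. A union bound over all feasible sets and their nonempty subsets gives

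$$\mathbb P_{\mathcal H_0}(OPT\ge\theta)\le\sum_{r=1}^k nd^{2r-2}\,2^r\,e^{-\theta^2/2}\le nd^{3k}(nd^k)^{-9/2}\le\frac1n.$$

*Poisson model.* Here $p(v)=x_v$. Let $t=\log\log d>0$, and let $|S|=r\le k$. Then

$$\mathbb E\,e^{t\,x(S)}=e^{r(e^t-1)}\le d^r\qquad\text{and}\qquad t\theta\sqrt r\ge4\log n+4r\log d.$$

Markov's inequality gives $\mathbb P(f(S)\ge\theta)\le n^{-4}d^{-3r}$. Therefore

$$\mathbb P_{\mathcal H_0}(OPT\ge\theta)\le\sum_{r=1}^k nd^{2r-2}\cdot n^{-4}d^{-3r}\le\frac1n.\qquad\square$$

### 5.3. Separability Results

**Theorem 5.3.** *The polynomial-time rule $T_{EM}$ asymptotically separates every sequence of instances $(G_n,k_n,s_n,\mu_n)$ that satisfies*

$$\mu_n\ge18\,\frac{\sqrt{\log n+k_n\log d_n}}{\sqrt{s_n}}$$

*in the Gaussian model, or*

$$\mu_n\ge24\,\frac{\log n+\sqrt{k_n}\log d_n}{\sqrt{s_n}\,\log\log d_n}$$

*in the Poisson model.*

*Proof.* Each condition says that $\mu\sqrt s\ge6\theta$. By (4.1) and the two lemmas, $R\le1/n+1/\theta\to0$. □

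This contains Theorems 5.7 and 5.8 of [14]. In the Poisson model, the constant $24$ replaces a factor that is required there to tend to infinity.

## 6. Discussion

The earlier proofs need a tree that meets a prescribed quota or budget. A primal-dual tree can jump past that target as the price varies, and handling the jump is the delicate part of [2, 6, 13]. Two facts remove this step here.

- The final bound in (3.2) does not involve $m$. A plan with at most $k$ vertices is therefore good whatever its size.
- Solvency applies to every prefix. A plan with more than $k$ vertices can therefore be cut off, keeping a prize of at least $\lambda$ per vertex.

As a result, the analysis looks at one price and never relates the trees found at different prices. It uses no linear program, dual solution, pruning phase, or tie-breaking argument.

The ratios above are not the best obtainable with heavier tools. In particular, Yu's reduction [14, Corollary 3.8], combined with the unrooted algorithm of [13], gives ratio $2$ for the $k$-Elevated Mean problem. We do not recover that ratio.

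## 7. Conclusion

Both approximation theorems of [14] follow from Lemma 3.1 and the AM–GM inequality, and its separability theorems then follow from elementary tail bounds. Table 1 summarizes the comparison.

| Work | Problem | Ratio | Results assumed |
|---|---|---|---|
| This | Elevated Mean | $\sqrt2$ | none |
| This | $k$-Elevated Mean | $9/4+\varepsilon$ | none |
| [14] | Elevated Mean | $\sqrt2$ | $k$-MST [6, 8], Quota PCST [12] |
| [14] | $k$-Elevated Mean | $3+\varepsilon$ | $k$-MST [6, 8], Quota and Budget PCST [12] |
| [14] with [13] | $k$-Elevated Mean | $2$ | Budget PCST [13] |

TABLE 1. Comparison Between the Proofs

Two questions remain.

- Can an equally short argument give ratio $2$ under the size constraint?
- Can the plan of Lemma 3.1 be computed in nearly linear time on sparse graphs?
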